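# Exact error exponent and phase transition for Influential Features PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ vectors in $\mathbb R^p$, $p\gg n$, from $K$ classes, and wish to recover the class labels. Influential Features PCA (IF-PCA) screens the features by their Kolmogorov–Smirnov (KS) scores and applies spectral clustering to those retained. Jin and Wang (2016) proved that its error rate decays polynomially.

We find the exact exponential rate of the error, for every screening rule that depends only on the marginal empirical distributions of the features. No sample splitting is needed. Under the assumptions of Jin and Wang, and under much weaker ones, IF-PCA makes no errors with high probability.

We also prove a converse, which gives the sharp phase boundary of IF-PCA with KS screening. Above the boundary, a tuning-free threshold recovers every label. Below it, all thresholds fail simultaneously. The same analysis gives a guarantee for the Higher Criticism threshold and proves a conjecture of Jin, Ke and Wang (2017).

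## 1. Introduction

Consider samples $X_1,\dots,X_n\in\mathbb R^p$ with unknown, non-random labels $y_i\in\{1,\dots,K\}$, where $K\ge2$ is fixed and known. Class $k$ contains a fraction $\delta_k$ of the samples, and
$$X_i(j)=\bar\mu(j)+\sigma(j)\,[\mu_{y_i}(j)+z_{ij}],\qquad \sum_k\delta_k\mu_k(j)=0. \tag{1.1}$$
The locations $\bar\mu(j)$, scales $\sigma(j)>0$ and standardized contrasts $\mu_k(j)$ are unknown. Feature $j$ is *useful* if some $\mu_k(j)\ne0$, and *useless* otherwise. The loss of an estimate $\hat y$ is
$$\ell=\min_\pi n^{-1}\#\{i:\hat y_i\ne\pi(y_i)\},$$
where $\pi$ ranges over permutations of the class names.

### 1.1. IF-PCA and marginal screening

Center column $j$ of the data matrix and divide it by its sample standard deviation $\hat\sigma_j$. Call the result $w_j$, so that $\|w_j\|^2=n-1$. If $F_{n,j}$ is the empirical distribution function of its entries, the KS score is
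$$\psi_j=\sqrt n\,\sup_t|F_{n,j}(t)-\Phi(t)|.$$
The procedure of Jin and Wang (2016) has two parts.

- **IF.** Retain $\hat S=\{j:\psi_j\ge t\}$.
- **PCA.** Let $\hat U$ contain the first $K-1$ left singular vectors of $[w_j]_{j\in\hat S}$. Truncate its entries at $\pm\log(p)/\sqrt n$ to obtain $\hat U_*$. Cluster the rows of $\hat U_*$ by a global minimizer of the $k$-means objective with at most $K$ clusters.

Our results also hold without the truncation, and we allow a more general first part.

**Definition 1.1.** A *marginal screening rule* is a set $\hat S\subset\{1,\dots,p\}$ that depends on the data only through the $p$ sorted columns.

Examples include screening by KS scores, moments or variances. The threshold may depend on all the scores, as it does with Higher Criticism (HC) or an empirical null correction.

### 1.2. Connection to earlier work

The main theorem of Jin and Wang (2016, Theorem 2.2) bounds the error rate, up to logarithms, by the quantity $err_p$ recalled in (2.5). Since $err_p\gtrsim n^{-1/2}$, the bound always allows about $\sqrt n$ mistakes. The theorem concerns a fixed threshold and has no converse. The theory for HC is deferred to a companion manuscript, which we have not seen.

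The closest later work is Jin, Ke and Wang (2017); see also Chen, Jin and Ke (2023). The former treats two symmetric classes with known unit variances and replaces KS screening by $\chi^2$ screening, under which a retained noise column remains rotation invariant. It finds a phase boundary for the cosine between the leading singular vector and the labels. Below the boundary the cosine is shown to stay away from one, and it is conjectured to tend to zero.

Sharp exponential rates are known for procedures without screening (Löffler, Zhang and Zhou, 2021; Ndaoud, 2022; Abbe, Fan and Wang, 2022). Löffler, Wein and Bandeira (2022) obtain the optimal exponent for a different sparse method, based on semidefinite programming, with two symmetric classes and identity covariance. Ma, Wang and Fan (2026) give a polynomial error bound for an iterative extension of IF-PCA. These results do not determine the error of IF-PCA, where normalization and selection make the rows dependent.

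### 1.3. Summary and contributions

Our contribution has three parts.

First, we find the exact error exponent of PCA after any marginal screening rule, with $K$ classes, unknown scales and sub-Gaussian noise. This upgrades the theorem of Jin and Wang to exact recovery under weaker conditions.

Second, we prove a converse, and with it the conjecture of Jin, Ke and Wang.

Third, we find the phase boundary for KS screening and attain it without tuning. The boundary has the shape found by Jin, Ke and Wang for $\chi^2$ screening, with a shifted sparsity parameter.

The main device is to condition on the sorted values of each feature within each class. This fixes $\hat S$, and the remaining randomness consists of independent permutations. Column-wise permutation is familiar from parallel analysis (Buja and Eyuboglu, 1992; Dobriban, 2020). We combine it with entrywise Neumann expansions (e.g., Eldridge, Belkin and Wang, 2018) and the resolvent method for independent columns (e.g., Bai and Zhou, 2008).

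### 1.4. Content and notations

Section 2 states and proves the main results, and Section 3 discusses their scope. Secondary results are proved in the appendix.

Fix any $\nu>0$. An event holds *with high probability* (whp) if it fails with probability $O(p^{-\nu})$. Positive constants $c,C$ may depend on $\nu$ and on the model constants. Since $\nu$ is arbitrary, we may take union bounds over polynomially many events.

A random vector $\xi$ is *sub-Gaussian* if $\mathbb Ee^{x'\xi}\le e^{C\|x\|^2}$ for all $x$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The notation $x\doteq x'$ means $x=p^{o(1)}x'$.

## 2. Main results

### 2.1. The asymptotic model

Let $p\to\infty$ with $n=p^\theta$ for a fixed $\theta\in(0,1)$. The $z_{ij}$ are independent and are identically distributed within each column. They have mean zero and variance one, and are uniformly sub-Gaussian. As in Jin and Wang (2016), we assume throughout that
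$$\min_k\delta_k\ge c,\qquad \max_{k,j}|\mu_k(j)|\to0. \tag{2.1}$$
In the proofs we may take $\bar\mu(j)=0$ and $\sigma(j)=1$.

### 2.2. Regularity conditions and related notations

Let the columns of $U\in\mathbb R^{n\times(K-1)}$ be an orthonormal basis for the vectors that sum to zero and are constant on classes. Write $u_k'$ for the common row of $U$ in Class $k$, and put $h_{kl}=u_l-u_k$. Then
$$\|h_{kl}\|^2=\frac{\delta_k^{-1}+\delta_l^{-1}}n\quad(k\neq l),\qquad \sum_{k<l}\delta_k\delta_lh_{kl}h_{kl}'=\frac In. \tag{2.2}$$
Let $\kappa^2(j)=\sum_k\delta_k\mu_k^2(j)$ and $\bar a_j=U'(\mu_{y_i}(j))_{i\le n}$, so that $\|\bar a_j\|^2=n\kappa^2(j)$.

For a set $T$ of features, let $m=|T|$, let $s$ be the number of useful features in $T$, and put
$$\Theta=\sum_{j\in T}\bar a_j\bar a_j',\qquad \lambda=\lambda_{\min}(\Theta),\qquad N=n+\sqrt{nm}.$$
When $\lambda>0$, define the exponent
$$J(T)=\min_{k\ne l}\frac{\|h_{kl}\|^4}{8\,h_{kl}'(\Theta^{-1}+m\Theta^{-2})h_{kl}}.$$
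By (2.2), $J\asymp R$, where $R=\lambda^2/[n(\lambda+m)]$.

**Definition 2.1.** Fix a sequence $\omega_p\to\infty$, which may grow arbitrarily slowly. The set $T$ is *strong* if $\lambda\ge\omega_p(N+s\log p)$. It is *weak* if $m\ge K-1$ and $\operatorname{tr}\Theta+s\log p\le N/\omega_p$.

A strong set has $R\ge\omega_p/2$. The term $s\log p$ is negligible if $\Theta$ has bounded condition number and useful features have $n\kappa^2(j)\gg\log p$. The two cases are then simply $\lambda\gg N$ and $\lambda\ll N$.

### 2.3. Main theorem: the clustering error after screening

**Theorem 2.1.** *Let $\hat S$ be any marginal screening rule.*

*(a) There is a sequence $\epsilon_p\to0$, not depending on the rule, such that, with $\mathcal S=\{\hat S\text{ is strong}\}$,*
$$\mathbb E\big[e^{-(1+\epsilon_p)J(\hat S)}1_{\mathcal S}\big]-O(p^{-\nu})\le\mathbb E[\ell\,1_{\mathcal S}]\le\mathbb E\big[e^{-(1-\epsilon_p)J(\hat S)}1_{\mathcal S}\big]+O(p^{-\nu}).$$

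*(b) Whp, if $\hat S$ is weak, then $\|U'\hat U\|=o(1)$ and $\ell\ge c$.*

Since $\ell>0$ implies $\ell\ge1/n$, part (a) with $\omega_p=p^c$ gives:
$$\text{whp, if $\hat S$ satisfies }\lambda\ge p^c(N+s\log p),\text{ then }\ell=0. \tag{2.3}$$

**Remark.** For $K=2$, put $\Delta^2=\sum_{j\in T}(\mu_1(j)-\mu_2(j))^2$. Then
$$J=\frac{\Delta^4}{8\,[\Delta^2+m/(n\delta_1\delta_2)]}.$$
For balanced classes, this is Ndaoud's (2022) minimax exponent for $m$ Gaussian features chosen in advance. Thus, using the same data to select and normalize the features costs nothing in the exponent.

### 2.4. Corollaries and a phase transition

In this subsection the noise is Gaussian. Suppose there are $s_p=p^{1-\vartheta}$ useful features, where $\vartheta\in(0,1)$. Following Jin and Wang, put
$$a_0^2=\frac{\pi-2}{4\pi},\qquad t_p(q)=a_0\sqrt{2q\log p},\qquad \tau(j)=\frac{\sqrt n}{6\sqrt{2\pi}}\Big|\sum_k\delta_k\mu_k^3(j)\Big|,$$
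and
$$\rho_1=\frac{s_p\|\kappa\|_\infty^2}{\|\kappa\|^2},\qquad \rho_2=\frac{n\|\kappa\|^2}{\lambda_{\min}(\sum_{j\le p}\bar a_j\bar a_j')}.$$
Their $\rho_2$ differs from this one by a factor $1+o(1)$. Write $\hat S(q)=\{j:\psi_j\ge t_p(q)\}$.

**Corollary 2.1.** *Fix $q,r>0$. Suppose that $\tau(j)\ge t_p(r)$ and $\sqrt n\,\kappa^4(j)=o(\tau(j))$ uniformly over useful features. If*
$$err_p^*:=\rho_2\,p^{(\sqrt q-\sqrt r)_+^2}\left[\frac{1+\sqrt{p^{1-q}/n}+s_p/n}{\|\kappa\|^2}+\frac{\rho_1}{s_p}\right]\le p^{-c}, \tag{2.4}$$
*then IF-PCA with threshold $t_p(q)$ has $\ell=0$ whp.*

The assumptions of Jin and Wang include these conditions on $\tau(j)$, together with
$$err_p:=\rho_2\left[\frac{1+\sqrt{p^{1-\vartheta\wedge q}/n}}{\|\kappa\|}+p^{-\frac{(\sqrt r-\sqrt q)_+^2}{2K}}+\sqrt{\rho_1\Big(\frac1{s_p}+\frac{p^{(\vartheta-q)_+}}n\Big)}\right]\le p^{-c}. \tag{2.5}$$
Condition (2.5) forces $q<r$, and then $err_p^*\le err_p^2$. Their polynomial error bound can therefore always be replaced by exact recovery. Condition (2.4) also allows $q>r$, where almost all useful features may be discarded.

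To find the exact boundary, consider the *calibrated model*. Here $r>0$ is fixed and, uniformly over useful features,
$$\tau(j)=(1+o(1))t_p(r),\qquad \kappa^2(j)\doteq n^{-1/3},\qquad \rho_2\doteq1. \tag{2.6}$$
For $\alpha\ne0$, define
$$r^*(\alpha)=\begin{cases}\infty,&\alpha<0,\\ (\sqrt{1-\theta}-\sqrt\alpha)^2,&0<\alpha\le(1-\theta)/4,\\ \big((1-\theta)/2-\alpha\big)_+,&\alpha>(1-\theta)/4.\end{cases}$$

Let $T_m$ consist of the $m$ features with the largest KS scores, and let $\varsigma_m$ be the $(K-1)$-th singular value of $[w_j]_{j\in T_m}$. We propose the tuning-free choice
$$\hat m=\mathop{\rm argmax}_{K-1\le m\le p}\ \frac{\varsigma_m^2-m}{n+\sqrt{nm}}. \tag{2.7}$$
We also consider the HC choice $\hat m_{HC}$ of Jin and Wang. Let $\pi_{(m)}$ be the sorted $P$-values of the scores under their exact null law, and put $d_m=m-p\pi_{(m)}$. Then $\hat m_{HC}$ maximizes
$$HC_m=d_m\big/\sqrt{m+\sqrt n\,(d_m)_+}$$
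over $m\le p/2$ with $\pi_{(m)}>\log(p)/p$.

**Corollary 2.2.** *Assume (2.6) and $\vartheta\ne1-\theta/3$. The following hold whp.*

*(a) If $r>r^*(1-\vartheta-\theta/3)$, then IF-PCA on $T_{\hat m}$ has $\ell=0$.*

*(b) If $r<r^*(1-\vartheta-\theta/3)$, then IF-PCA on $T_m$ has $\|U'\hat U\|=o(1)$ and $\ell\ge c$, simultaneously for all $m\ge K-1$.*

*(c) If $\vartheta<1-\theta/2$ and $r>r^*(1-\vartheta-\theta/2)$, then IF-PCA on $T_{\hat m_{HC}}$ has $\ell=0$.*

For $2\theta/3<\vartheta<1-\theta/3$, Jin and Wang (2016, Corollary 2.2) require $r>\vartheta-2\theta/3$. The true boundary is strictly lower throughout this range. At $(\theta,\vartheta)=(0.6,0.7)$, for example, they require $r>0.3$, whereas the boundary is $0.1$. By (b), even a threshold chosen with knowledge of the labels fails below the boundary.

The last corollary is the conjecture stated after Theorem 1.4 of Jin, Ke and Wang (2017). Their phase function equals $r^*(1-\vartheta-\theta/2)$.

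**Corollary 2.3.** *Let $X_i=y_i\mu+Z_i$, with independent uniform signs $y_i$ and independent $Z_i\sim N(0,I_p)$. Independently, let each $\mu(j)$ equal $(4r\log(p)/n)^{1/4}$ with probability $p^{-\vartheta}$ and zero otherwise, where $1/2<\vartheta<1-\theta/2$. Retain the unnormalized columns $x_j$ with*
$$\|x_j\|^2\ge n+2\sqrt{qn\log p}.$$
*If $0<r<r^*(1-\vartheta-\theta/2)$, then for every fixed $q\in(0,1)$, the cosine between $y$ and the leading left singular vector of the retained matrix is $o(1)$ whp.*

### 2.5. Tail probability of the KS statistic

We need the probability that a useful feature survives a threshold above its typical score. The null case of the next theorem is due to Jin and Wang (2016, Theorem 2.3), who also bound the prefactor.

**Theorem 2.2.** *Let the noise be Gaussian, fix $q,r\ge0$, and suppose that $\sqrt n\,\kappa^4(j)=o(\tau(j)+\sqrt{\log p})$. If $\tau(j)=t_p(r)+o(\sqrt{\log p})$, then*
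$$\mathbb P(\psi_j\ge t_p(q))\doteq p^{-(\sqrt q-\sqrt r)_+^2}.$$
*The lower bound remains valid for larger $\tau(j)$. The conclusions are uniform in $j$ when the assumptions are.*

### 2.6. Post-selection eigen-analysis

From now on, $m,s,\Theta,\lambda,N$ refer to $T=\hat S$. We use two $\sigma$-fields, each of which determines $\hat S$.

- $\mathcal F_1$ is generated by the useful columns and the sorted useless columns. Given $\mathcal F_1$, the useless columns are independent uniform permutations of their sorted values.
- $\mathcal F_2$ is generated by the sorted values of every column within every class. Given $\mathcal F_2$, these lists are independently and uniformly permuted.

Put $P=I-\mathbf 1\mathbf 1'/n$ and $Q=P-UU'$. Decompose $w_j=Ua_j+b_j$, where $a_j=U'w_j$ is $\mathcal F_2$-measurable and $b_j=Qw_j$. With all sums taken over $\hat S$, define
$$G=\sum w_jw_j',\qquad A=\sum a_ja_j',\qquad \hat\Theta=A-mI,$$
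$$B=\sum b_ja_j',\qquad E=\sum b_jb_j'-mQ.$$
On $\operatorname{range}(U)\oplus\operatorname{range}(Q)$,
$$G-mP=\begin{pmatrix}\hat\Theta&B'\\B&E\end{pmatrix}. \tag{2.8}$$

The next two lemmas control these blocks.

**Lemma 2.1.** *There is an event $\mathcal A\in\mathcal F_2$, holding whp, on which the following are true.*

*(i) $\max_j\|a_j\|^2=o(n)$. Given $\mathcal F_2$, the $b_j$ are independent, centered and sub-Gaussian, and their entries have variance $1+o(1)$ uniformly.*

*(ii) Uniformly over unit vectors $x$,*
$$|x'(\hat\Theta-\Theta)x|\le o(x'\Theta x+N)+C\sqrt{(x'\Theta x)\,s\log p}+Cs\log p.$$

*(iii) With conditional probability at least $1-2e^{-n}$, we have $\|E\|\le C(N+s)$ and $\|Bx\|^2\le Cn\,x'Ax$ for all $x$.*

**Lemma 2.2.** *Condition on $\mathcal F_2$ within $\mathcal A$. Let $\beta=\sum_{j\in\hat S}c_jb_j$, where the $c_j$ are fixed and $\sum c_j^2\le1$. For each $i$ and $1\le t\le\log p$, with probability at least $1-Ce^{-t^2}$,*
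$$|e_i'E^k\beta|\le Ct\,[C(N+s)]^k\qquad\text{for all }k\ge0.$$

The remaining two lemmas give the converse. The first is stated independently of our model.

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_m$, $0\le m\le p$, be independent sub-Gaussian vectors. Assume that either they lie in $\mathbf 1^\perp$ and have permutation-invariant laws, or they lie in $\mathbb R^n$ and have orthogonally invariant laws. Let $d$ be the dimension of that space, and suppose each $\|\xi_j\|^2$ is a constant in $[d/2,2d]$.*

*Put $N=n+\sqrt{nm}$. Let $D\succeq0$ and a unit vector $u$ be non-random, on the same space, with*
$$\|D\|\le CN,\qquad u'Du=o(N),\qquad \operatorname{tr}(D)\log p=o(nN). \tag{2.9}$$
*Then whp, $u'v=o(1)$ uniformly over all unit eigenvectors $v$ of $\sum\xi_j\xi_j'+D$ with eigenvalue at least $n/3$.*

**Lemma 2.4.** *Let $D$ be the part of $G$ contributed by useful features. Whp, if $\hat S$ is weak, then:*

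*(i) Condition (2.9) holds for each column $u$ of $U$, and $\lambda_{K-1}(G)\ge n/3$.*

*(ii) The first column $\hat u$ of $\hat U$ satisfies $\|\hat u\|_1\ge c\sqrt n$.*

### 2.7. Proofs of the main results

**Proof of Theorem 2.1(a).** Condition on $\mathcal F_2$ within $\mathcal A\cap\mathcal S$. All estimates are uniform over this event. By Lemma 2.1(ii), $\hat\Theta=(1+o(1))\Theta$ as quadratic forms. Also, $R\to\infty$ and
$$\frac{N+s}\lambda\le 2R^{-1/2}+\frac1{\log p}. \tag{2.10}$$
Steps 1 and 2 take place on the event of Lemma 2.1(iii).

*Step 1: expansion of a row.* Write $\hat U=UY+V$ with $V=Q\hat U$. Let $\Lambda$ be the diagonal matrix of the first $K-1$ eigenvalues of (2.8). Then
$$\hat\Theta Y+B'V=Y\Lambda,\qquad BY+EV=V\Lambda. \tag{2.11}$$
By interlacing, each diagonal entry $\lambda'$ of $\Lambda$ is at least $(1-o(1))\lambda$, which is much larger than $\|E\|$. For the corresponding columns $x$ of $Y$ and $v$ of $V$, (2.11) gives
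$$x'\hat\Theta x=\lambda'\|x\|^2-v'(\lambda'I-E)v\le\lambda'.$$
Hence $x'Ax\le\lambda'+m$.

Put $F=A^{1/2}Y\Lambda^{-1}$ and $\bar B=BA^{-1/2}$. We obtain
$$\|F\|\le C(nR)^{-1/2},\qquad \|\bar B\|\le C\sqrt n,\qquad V=\sum_{k\ge0}E^k\bar BF\Lambda^{-k}.$$
Thus $\|V\|\le CR^{-1/2}$. Since $Y'Y=I-V'V$, there is an orthogonal matrix $H$ with
$$\|Y-H\|\le C/R,\qquad \|\hat U-UH\|_F\le CR^{-1/2}. \tag{2.12}$$

We have $\|A^{1/2}\hat\Theta^{-1}\|\le C(nR)^{-1/2}$ and $\|A^{1/2}\hat\Theta^{-1}A^{1/2}\|\le C(1+m/\lambda)$. The first equation of (2.11) therefore yields
$$F=A^{1/2}\hat\Theta^{-1}Y-A^{1/2}\hat\Theta^{-1}A^{1/2}\bar B'V\Lambda^{-1}=A^{1/2}\hat\Theta^{-1}H+O(n^{-1/2}R^{-3/2}).$$

Fix $i$ and apply Lemma 2.2 to the columns of $\bar B$, with $t=\min(R^{3/4},\log p)$. Outside an event of probability $Ce^{-t^2}$,
$$e_i'\hat UH'=u_{y_i}'+e_i'B\hat\Theta^{-1}+o(n^{-1/2}),\qquad \|e_i'B\hat\Theta^{-1}\|\le Ct(nR)^{-1/2}. \tag{2.13}$$
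Indeed, by (2.10), $\sqrt n$ times the remainder is at most
$$C\Big[R^{-1}+tR^{-3/2}+tR^{-1/2}\frac{N+s}\lambda\Big]=O(R^{-1/4}).$$

*Step 2: $k$-means.* The entries of $UH$ are $O(n^{-1/2})$, so truncation preserves the Frobenius bound in (2.12). It also leaves any row satisfying (2.13) unchanged.

The optimal $k$-means cost is at most $C/R$. Hence the matrix of assigned centers is within $CR^{-1/2}$ of $UH$ in Frobenius norm. For each $k$, some center is therefore within $C(nR)^{-1/2}$ of $u_k'H$. By (2.2), these $K$ centers are distinct, and we name them accordingly. Only $O(n/R)$ samples are then misassigned, so this naming attains the minimum in $\ell$.

Suppose $y_i=k$, and for $l\ne k$ put
$$\zeta_l=2e_i'B\hat\Theta^{-1}h_{kl}/\|h_{kl}\|^2.$$
By (2.13), the squared distance from row $i$ to center $k$, minus that to center $l$, equals $\|h_{kl}\|^2(\zeta_l-1+o(1))$. Each row is assigned to a nearest center. So, for a deterministic $\eta_p\to0$, sample $i$ is correctly assigned if $\max_l\zeta_l<1-\eta_p$, and is misassigned if $\max_l\zeta_l>1+\eta_p$.

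*Step 3: the exponent.* We have $\zeta_l=\sum_jc_jb_j(i)$, where
$$c_j=2a_j'\hat\Theta^{-1}h_{kl}/\|h_{kl}\|^2.$$
This is a sum of conditionally independent variables. In spectral norm,
$$\hat\Theta^{-1}A\hat\Theta^{-1}=\Theta^{-1}+m\Theta^{-2}+o(1/(nR)).$$
Thus $\sum c_j^2\le(1+o(1))/(2J)$, with asymptotic equality for a pair $(k,l)$ attaining the minimum in $J$. Since $J\le C\lambda/n$, we also have
$$J\max_j|c_j|\le C\max_j\|a_j\|/\sqrt n\to0.$$
A second-order expansion of each log-moment generating function, using Lemma 2.1(i), now gives
$$\log\mathbb E[e^{xJ\zeta_l}\mid\mathcal F_2]=(1+o(1))\frac{x^2J^2}2\sum_jc_j^2$$
for each fixed real $x$.

Taking $x=2$ gives $\mathbb P(\zeta_l\ge1-\eta_p\mid\mathcal F_2)\le e^{-(1-o(1))J}$. For the minimizing pair, the displayed expression divided by $J$ tends to $x^2/4$. The Gärtner–Ellis theorem then gives
$$\mathbb P(\zeta_l>1+\eta_p\mid\mathcal F_2)\ge e^{-(1+o(1))J}.$$
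This holds along every sequence of admissible conditionings, and hence uniformly. It applies to all $n\delta_k\ge cn$ samples of Class $k$.

The exceptional probability in Steps 1 and 2 is at most $Ce^{-R^{3/2}}+O(p^{-\nu})$, and $e^{-R^{3/2}}=o(e^{-2J})$. Averaging over $i$ and then over $\mathcal F_2$ proves (a). ∎

**Proof of Theorem 2.1(b).** Condition on $\mathcal F_1$. Whp, the retained useless columns are conditionally sub-Gaussian, by (F1) and (F3) in Appendix B. Since $s=o(N)$, we have $n+\sqrt{n(m-s)}\asymp N$. Lemmas 2.3 and 2.4(i) therefore give $\|U'\hat U\|=o(1)$.

Let $\Pi$ and $\hat\Pi$ be the projections onto vectors constant on the true and fitted classes, respectively. Truncation changes a unit vector by at most $\sqrt n/\log p$ in $\ell^1$ norm. Since $\mathbf 1'\hat U=0$ and $\|\Pi x\|\le C\|x\|_1/\sqrt n$, it follows that $\|\Pi\hat U_*\|_F=o(1)$.

The $k$-means partition maximizes $\|\hat\Pi\hat U_*\|_F$. Comparing it with the partition by the signs of $\hat u$, and using Lemma 2.4(ii), we obtain
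$$\|\hat\Pi\hat U_*\|_F\ge\|\hat u\|_1/\sqrt n-o(1)\ge c.$$
Thus $\|\hat\Pi-\Pi\|\ge c$. On the other hand, comparing normalized class indicators gives $\|\hat\Pi-\Pi\|\le C\sqrt\ell$. Hence $\ell\ge c$. ∎

**Proof of Corollary 2.1.** We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite matrices of order $K-1$ have norm at most $L$, and their expected sum has smallest eigenvalue $\lambda_0$. Then their sum has smallest eigenvalue at least $\lambda_0/2$, except with probability $Ke^{-\lambda_0/(8L)}$.

Apply this to $\bar a_j\bar a_j'1\{j\in\hat S(q)\}$. By Theorem 2.2, we may take
$$\lambda_0\ge p^{-(\sqrt q-\sqrt r)_+^2-o(1)}\,\frac{n\|\kappa\|^2}{\rho_2},\qquad L=\frac{n\rho_1\|\kappa\|^2}{s_p}.$$
Condition (2.4) gives $\lambda_0/L\ge p^{c/2}$, so $\lambda\ge\lambda_0/2$ whp. Also, $m\le s_p+p^{1-q+o(1)}+\log^2p$ whp. Therefore
$$N+s\log p\le p^{o(1)}\big(n+\sqrt{np^{1-q}}+s_p\big)\le p^{-c/2}\lambda,$$
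and (2.3) applies. ∎

**Proof of Corollary 2.2.** Define
$$\bar s(q)=p^{1-\vartheta-(\sqrt q-\sqrt r)_+^2},\qquad g_\alpha(q)=\alpha-(\sqrt q-\sqrt r)_+^2-\tfrac12(1-\theta-q)_+.$$
The function $g_\alpha$ is maximized over $q\ge0$ at $q^*=\min(4r,1-\theta)$. Its maximum is positive if $r>r^*(\alpha)$ and negative if $r<r^*(\alpha)$.

For each fixed $q\ge0$, Theorem 2.2 and the scalar and matrix Chernoff bounds show that whp $\hat S(q)$ satisfies
$$\begin{gathered}1+s\doteq1+\bar s(q),\qquad 1+m\doteq1+\bar s(q)+p^{1-q},\\ n^{2/3}+\lambda\doteq n^{2/3}+\operatorname{tr}\Theta\doteq n^{2/3}(1+\bar s(q)).\end{gathered} \tag{2.14}$$
For a large constant $q_{\max}$, the set $\hat S(q_{\max})$ is empty whp. Every $T_m$ then lies between the sets at two adjacent points of any finite grid on $[0,q_{\max}]$ that includes the endpoints. The quantities $s,m,\lambda,\operatorname{tr}\Theta$ are monotone in the set.

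Letting the mesh tend to zero slowly, we conclude that whp every $T_m$ satisfies (2.14) for some $q=q_m$, uniformly in $m$. In particular,
$$s\log p\le n^{-1/2}(\lambda+n)\qquad\text{for all }T_m. \tag{2.15}$$
Each $T_m$ is a marginal screening rule. By (2.3), (2.15) and a union bound, whp every $T_m$ with $\lambda\ge p^cN$ gives $\ell=0$.

For (a) and (b), take $\alpha=1-\vartheta-\theta/3$, so that
$$n^{2/3}\bar s(q)=p^{g_\alpha(q)}\max\big(n,\sqrt{np^{1-q}}\big). \tag{2.16}$$
In case (b), (2.14) and (2.16) show that every $T_m$ with $m\ge K-1$ is weak, with $\omega_p=p^c$. Apply Theorem 2.1(b) and a union bound.

In case (a), the same relations show that $\hat S(q^*)$ has $\lambda/N\ge p^c$. It suffices to prove that whp, for all $m\ge K-1$,
$$\frac\lambda{3N}-1\le\frac{\varsigma_m^2-m}N\le C\Big(\frac\lambda N+1\Big), \tag{2.17}$$
because then $T_{\hat m}$ also has polynomially large $\lambda/N$.

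The lower bound follows from interlacing in (2.8), Lemma 2.1(ii) and (2.15). For the upper bound, let $x$ be a unit eigenvector of $\Theta$ for $\lambda$. The space $\operatorname{span}(Ux)\oplus\operatorname{range}(Q)$ has codimension $K-2$ in $\mathbf 1^\perp$. By the min–max principle, Lemma 2.1 and (2.15),
$$\varsigma_m^2-m\le|x'\hat\Theta x|+2\|Bx\|+\|E\|\le C(\lambda+N).$$
This proves (a).

For (c), note that the null $P$-values are independent and uniform. Let $M(v)$ count those that are at most $v$. Bernstein's inequality on a grid, together with monotonicity, gives whp
$$|M(v)-(p-s_p)v|\le C(1+\sqrt{M(v)})\log p\qquad\text{for all }v.$$
Consequently, for all $T_m$,
$$d_m=s-s_p\pi_{(m)}+O(\sqrt m\log p). \tag{2.18}$$

The assumption in (c) says that $\bar s(q^*)\ge p^c\max(\sqrt n,p^{(1-q^*)/2})$. At $m=|\hat S(q^*)|$ we have $\pi_{(m)}\doteq p^{-q^*}$, so this index is admissible for HC. Since $q^*>(\sqrt{q^*}-\sqrt r)_+^2$, (2.18) gives $d_m\doteq\bar s(q^*)$. Thus $HC_m\ge p^{c'}$ for some $c'>0$.

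At $m=\hat m_{HC}$, we therefore have $d_m\ge p^{c'}\max(\sqrt m,\sqrt n)$, and (2.18) gives $s\ge d_m/2$. By (2.14), $\lambda\doteq n^{2/3}s$, so $\lambda\ge n^{1/6}N$. Hence $\ell=0$. ∎

**Proof of Corollary 2.3.** By Cramér's moderate deviation theorem for central and noncentral $\chi^2$ variables, useless and useful columns survive with probabilities $p^{-q+o(1)}$ and $p^{-(\sqrt q-\sqrt r)_+^2+o(1)}$, respectively. Whp, there are thus $m_0\doteq p^{1-q}$ useless survivors and $s\le p^{o(1)}(1+\bar s(q))$ useful ones. All squared column lengths lie in $[n/2,2n]$ whp.

Put $N=n+\sqrt{nm_0}$ and $u=y/\sqrt n$, and let $D=\sum x_jx_j'$ over the useful survivors. Since $g_{1-\vartheta-\theta/2}(q)<0$, we have $s\sqrt n\log p=o(N)$. Gaussian tails and (F4) in Appendix B give
$$u'Du\le Cs\sqrt n\log p,\qquad \|D\|\le C(n+s\sqrt n\log p),\qquad \operatorname{tr}D\le2ns.$$
Hence (2.9) holds.

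Condition on $y$, $\mu$, the useful columns and the lengths of the useless columns. The latter columns are then independent and uniform on spheres. The leading eigenvalue of the retained Gram matrix is at least $n/2$, so Lemma 2.3 applies. ∎

## 3. Connections and extensions

Jin and Wang compare the retained data matrix with the full signal matrix. Missed features then count as bias, and the squared norm of the noise is at least of order $n+m$. Missing a feature, however, does not move the class subspace. Also, most of the noise contributes the term $mP$, which does not move the singular vectors. This is why the relevant noise level is $n+\sqrt{nm}$.

The boundary in Corollary 2.2 is that of IF-PCA, and is not an information-theoretic limit. With known variances, $\chi^2$ screening works at weaker signals (Jin, Ke and Wang, 2017).

Several cases remain open. We do not treat the critical window $\lambda\asymp N$ or correlated features, and we do not claim that the condition for HC is necessary. When third moments vanish, as for two balanced classes, Theorem 2.1 still applies, but an explicit KS boundary would need a fourth-order version of Theorem 2.2.

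## Appendix A. Proof of Theorem 2.2

We linearize the empirical process with estimated parameters, as in Durbin (1973). Drop the index $j$, take $\nu>q$, and put $\sigma_0^2=1+\kappa^2$. Whp, $\bar z$ and $n^{-1}\sum(z_i^2-1)$ are $O(\sqrt{\log(p)/n})$, and
$$\hat\sigma-\sigma_0=\frac1{2n}\sum_i(z_i^2-1)+o(\sqrt{\log(p)/n}). \tag{A.1}$$

Let $\mathbb G$ be the centered, normalized empirical process of the $z_i$, either in one class or in the whole sample. Bernstein's inequality on a grid of $n$ quantiles, followed by monotonicity, gives whp
$$|\mathbb G(t)-\mathbb G(t')|\le C\sqrt{|\Phi(t)-\Phi(t')|\log p}+\frac{C\log p}{\sqrt n}\qquad\text{for all }t,t'. \tag{A.2}$$
Now $F_n(t)=n^{-1}\sum_i1\{z_i\le\bar z+\hat\sigma t-\mu_{y_i}\}$. Apply (A.2) in each class, and then use the mean value theorem and (A.1). Uniformly in $t$,
$$\sqrt n\,(F_n(t)-\Phi(t))=\sqrt n\Big[\sum_k\delta_k\Phi(\sigma_0t-\mu_k)-\Phi(t)\Big]+\mathbb Z(t)+o(\sqrt{\log p}),$$
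where
$$\mathbb Z(t)=\frac1{\sqrt n}\sum_i\Big[1\{z_i\le t\}-\Phi(t)+\phi(t)z_i+\frac{t\phi(t)}2(z_i^2-1)\Big].$$

For a standard normal $\xi$, we have $\Phi(t)=\mathbb E\Phi(\sigma_0t-\kappa\xi)$. The law of $\kappa\xi$ has the same first two moments as the law with masses $\delta_k$ at $\mu_k$. Taylor expansion about $\sigma_0t$ therefore gives, uniformly in $t$,
$$\sum_k\delta_k\Phi(\sigma_0t-\mu_k)-\Phi(t)=-\frac{\phi''(t)}6\sum_k\delta_k\mu_k^3+O(\kappa^4).$$
It follows that whp
$$\psi=\sup_t\big|\pm\tau(1-t^2)e^{-t^2/2}+\mathbb Z(t)\big|+o(\tau+\sqrt{\log p}), \tag{A.3}$$
where the sign is that of $\sum_k\delta_k\mu_k^3$. The absolute drift has maximum $\tau$, attained at $t=0$.

The variance of $\mathbb Z(t)$ is the even function
$$v(t)=\Phi(t)\Phi(-t)-(1+t^2/2)\phi^2(t),$$
with derivative $v'(t)=\phi(t)[(t+t^3)\phi(t)-(2\Phi(t)-1)]$. For $t\ge0$,
$$2\Phi(t)-1\ge2\phi(t)(t+t^3/3+t^5/15)\ge(t+t^3)\phi(t).$$
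Thus the variance is also maximized at zero, where it equals $a_0^2$.

For the upper bound, use a grid of $\lceil\log p\rceil$ normal quantiles. Both $\phi(t)$ and $t\phi(t)$ are uniformly continuous functions of $\Phi(t)$. By (A.2), restricting $\sup_t|\mathbb Z(t)|$ to this grid therefore changes it by $o(\sqrt{\log p})$ whp. The summands of $\mathbb Z(t)$ are uniformly sub-exponential, so Chernoff's bound gives
$$\mathbb P\big(\max_{\rm grid}|\mathbb Z(t)|\ge xa_0\sqrt{2\log p}\big)\le p^{-x^2+o(1)}$$
for fixed $x\ge0$. With (A.3), this proves the upper bound.

For the lower bound, evaluate (A.3) at $t=0$. Cramér's moderate deviation theorem gives
$$\mathbb P\big(\pm\mathbb Z(0)\ge(x+o(1))a_0\sqrt{2\log p}\big)=p^{-x^2+o(1)}.$$
Take $x=(\sqrt q-\sqrt r)_+$. This argument uses only the lower bound on $\tau$. ∎

## Appendix B. Proofs of Lemmas 2.1–2.4

### B.1. Preliminary facts

**(F1)** *If $v\in\mathbb R^l$ sums to zero and $l^{-1}\sum_ie^{v_i^2/C}\le2$, then a uniform permutation $b$ of $v$ is sub-Gaussian.*

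The entries of $b$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod f_i(b_i)\le\prod\mathbb Ef_i(b_i)$ for nonnegative functions that are all increasing or all decreasing. Writing $x=x_+-x_-$, we obtain
$$\mathbb Ee^{x'b}\le\big(\mathbb Ee^{2x_+'b}\,\mathbb Ee^{-2x_-'b}\big)^{1/2}\le\prod_i(\mathbb Ee^{2x_ib_1})^{1/2}\le e^{C\|x\|^2}.$$

For fixed $f\in(0,1]$, put $\gamma=f\log(e/f)$. Call a vector *$f$-sparse* if it has at most $fn$ nonzero entries. The constants in (F2) and (F4) do not depend on $f$.

**(F2)** *Let $\xi_1,\dots,\xi_m\in\mathbb R^n$ be independent and sub-Gaussian. With probability at least $1-e^{-\gamma n}$, every $f$-sparse unit vector $x$ satisfies*
$$\Big|\sum_j[(x'\xi_j)^2-\mathbb E(x'\xi_j)^2]\Big|\le C\sqrt\gamma\,(n+\sqrt{nm}).$$

Apply Bernstein's inequality on a $1/4$-net for each support. These nets contain at most $e^{4\gamma n}$ points in total.

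**(F3)** *Let $v_{jk}$ be the sample variance of $w_j$ in Class $k$. Whp, uniformly in $k$ and $j\ne j'$,*
$$\hat\sigma_j=1+o(1),\qquad v_{jk}=1+o(1),\qquad \|U'z_j\|^2\le C\log p,$$
$$w_j'w_{j'}=o(n),\qquad n^{-1}\sum_ie^{w_j(i)^2/C}\le2.$$

The first four claims follow from Bernstein's inequality and (2.1). For the last, note that $\max z_{ij}^2\le C_1\log p$ whp. For large $C_2$, the variables $e^{z_{ij}^2/C_2}$ are then at most $n^{1/4}$, and their means are at most $3/2$. Apply Hoeffding's inequality after truncating them at $n^{1/4}$. Finally, use $|w_j(i)|\le2(|z_{ij}|+1)$ and enlarge the constant.

**(F4)** *Whp, for every set $T$ of features and every $f$-sparse unit vector $x$,*
$$\sum_{j\in T}(x'Pz_j)^2\le C(\gamma n+|T|\log p).$$
*The same holds without $P$.*

For fixed unit vectors $x$ and $v$, the sum $\sum_{j\in T}v_jx'Pz_j$ is sub-Gaussian. Take a union bound over nets for $x$ and $v$, and over the at most $p^l$ sets of each size $l$.

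### B.2. Proof of Lemma 2.1

We have $a_j=(\bar a_j+U'z_j)/\hat\sigma_j$. Part (i) follows from (F3) and from (F1) applied within each class. Restricting to a class and centering change only the constant in the exponential moment bound.

For (ii), (F3) and the triangle inequality give
$$\Big(\sum_{j\in\hat S\text{ useful}}(a_j'x)^2\Big)^{1/2}=(1+o(1))\sqrt{x'\Theta x}+O(\sqrt{s\log p}).$$
For useless features, condition on $\mathcal F_1$. Their exponential moment bounds in (F3) are $\mathcal F_1$-measurable, and symmetry gives $\mathbb E[w_jw_j'\mid\mathcal F_1]=P$. Hence their $a_j$ are independent and sub-Gaussian, with second moment $I$. Bernstein's inequality gives whp
$$\Big\|\sum_{j\in\hat S\text{ useless}}(a_ja_j'-I)\Big\|\le C(\sqrt{m\log p}+\log p)=o(N).$$
Together these estimates prove (ii).

For (iii), let $Q_k$ be the centering projection within Class $k$, so that $Q=\sum_kQ_k$. Then
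$$\mathbb E[b_jb_j'\mid\mathcal F_2]=\sum_kv_{jk}Q_k.$$
Given $\mathcal F_1$, the $v_{jk}$ of useless features are independent over $j$, are bounded by $C$, and have mean one. Hoeffding's inequality for these features, and (F3) for the useful ones, give whp
$$\max_k\Big|\sum_{j\in\hat S}(v_{jk}-1)\Big|\le C\sqrt{m\log p}+s.$$

Let $\mathcal A$ be the event on which this bound, (i) and (ii) hold. It is $\mathcal F_2$-measurable. On $\mathcal A$, (F2) with $f=1$ gives the bound on $E$.

If $x'Ax=1$, then $Bx=\sum(a_j'x)b_j$ is conditionally sub-Gaussian. Its norm is thus at most $C\sqrt n$, except with probability $e^{-2n}$. Apply this to an $A$-orthonormal basis of $\operatorname{range}(A)$, and note that $B$ vanishes on $\ker A$. ∎

### B.3. Proof of Lemma 2.2

Put $E_j=E-b_jb_j'$ and $\beta_j=\beta-c_jb_j$. Choose $N_0=C(N+s)$ so that the event
$$\mathcal G_j=\{\|E_j\|\le N_0-n,\ \|\beta_j\|\le C\sqrt n\}$$
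has probability at least $1-3e^{-n}$. This event does not depend on $b_j$, and it implies $\|E\|\le N_0$.

Fix $k\le\log p$ and put $\Psi=e_i'E^k\beta$. The vector $\mathbb E[E^k\beta]$ is invariant under permutations within classes and lies in $\operatorname{range}(Q)$. It is therefore zero, and $\mathbb E\Psi=0$.

Fix all columns except $b_j$, and assume that $\mathcal G_j$ holds. We have
$$E^l=E_j^l+\sum_{a=0}^{l-1}E_j^ab_jb_j'E^{l-1-a}.$$
Since $\|b_j\|^2\le n\le N_0$, this implies, for any fixed $x$,
$$|x'E^lb_j|\le\sum_{a=0}^lN_0^{l-a}|x'E_j^ab_j|.$$
Thus $x'E^lb_j$ has sub-Gaussian Orlicz norm at most $C(l+1)N_0^l\|x\|$.

Now write
$$\Psi-e_i'E_j^k\beta_j=c_je_i'E^kb_j+\sum_{a=0}^{k-1}(e_i'E_j^ab_j)(b_j'E^{k-1-a}\beta_j).$$
Let $\Delta_j$ be this difference divided by $(k+1)^2N_0^k$. Its first term has sub-Gaussian norm at most $C|c_j|$. Its second is a sum of products of sub-Gaussian variables, and has sub-exponential norm at most $C\sqrt n/N_0$. Writing $\mathbb E_j$ for integration over $b_j$, we obtain
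$$\mathbb E_j\exp\{x1_{\mathcal G_j}(\Delta_j-\mathbb E_j\Delta_j)\}\le\exp\{Cx^2(c_j^2+n/N_0^2)\},\qquad |x|\le c\sqrt n. \tag{B.1}$$

Enumerate the retained columns. The Doob martingale increments of $\Psi/[(k+1)^2N_0^k]$ are $\mathbb E[\Delta_j-\mathbb E_j\Delta_j\mid b_1,\dots,b_j]$. Split each one by inserting $1_{\mathcal G_j}+1_{\mathcal G_j^c}$ inside the expectation.

By Jensen's inequality, the first parts satisfy (B.1) conditionally on the past. Moreover, $\sum_j(c_j^2+n/N_0^2)\le2$. Since $|\Delta_j|\le p^{C(k+1)}$ deterministically, the sum of the second parts has $L^1$ norm at most $e^{-n/2}$. Chernoff's and Markov's inequalities give
$$\mathbb P\big(|\Psi|>C(k+1)^2N_0^kx\big)\le2e^{-x^2}+e^{-n/2},\qquad 1\le x\le c\sqrt n.$$

Take $x=(k+1)t$, sum over $k\le\log p$, and use $(k+1)^3\le8^k$. For $k>\log p$, use instead
$$\|E^k\beta\|\le C\sqrt n\,N_0^k\le C(eN_0)^k,$$
which holds on $\mathcal G_1$. ∎

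### B.4. Proof of Lemma 2.3

Fix $\epsilon\in(0,1)$. Put $\eta=\epsilon N$ and $z=x+\mathrm i\eta$, where $x\ge n/3$. Let
$$\Gamma=\Big(\sum_j\xi_j\xi_j'-zI\Big)^{-1},$$
and let $\Gamma_j$ be the same resolvent with column $j$ omitted. By symmetry, $\mathbb E\Gamma=gI$ and $\mathbb E\Gamma_j=g_jI$ for scalars $g,g_j$, with $\operatorname{Im}g>0$.

*Step 1: concentration.* Put $\chi_j=\xi_j'\Gamma_j\xi_j$. The rank-one formula gives
$$\Gamma-\Gamma_j=-\frac{\Gamma_j\xi_j\xi_j'\Gamma_j}{1+\chi_j},\qquad \frac1{|1+\chi_j|}=|1-\xi_j'\Gamma\xi_j|\le1+\frac2\epsilon.$$
For fixed unit vectors $v_1,v_2$, the variable $v_1'(\Gamma-\Gamma_j)v_2$ thus has sub-exponential norm at most $C_\epsilon/N^2$, conditionally on the other columns. In particular, $|g-g_j|\le C_\epsilon/N^2$. Applying these bounds to the Doob martingale gives
$$\operatorname{Var}(v_1'\Gamma v_2)\le\frac{C_\epsilon}{nN^2},\qquad |v_1'(\Gamma-gI)v_2|\le\frac{C_\epsilon}N\sqrt{\frac{\log p}n}\quad\text{whp}. \tag{B.2}$$
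The same bounds hold for $\Gamma_j$ and $g_j$.

*Step 2: $|g|\le C/N$, with $C$ independent of $\epsilon$.* Put $\bar\chi_j=\|\xi_j\|^2g$. Conditioning on $\xi_j$ and using Step 1, we find
$$|\mathbb E\chi_j-\bar\chi_j|+\mathbb E|\chi_j-\bar\chi_j|^2\le C_\epsilon n/N^2.$$
The right side tends to zero, so $|1+\bar\chi_j|\ge c_\epsilon$ as well.

We use the identities
$$d+z\operatorname{tr}\Gamma=\sum_j\frac{\chi_j}{1+\chi_j}$$
and
$$\frac\chi{1+\chi}-\frac{\bar\chi}{1+\bar\chi}=\frac{\chi-\bar\chi}{(1+\bar\chi)^2}-\frac{(\chi-\bar\chi)^2}{(1+\bar\chi)^2(1+\chi)}.$$
Taking expectations, and using $mn\le N^2$, gives
$$d(1+zg)=\sum_j\frac{\bar\chi_j}{1+\bar\chi_j}+O_\epsilon(1). \tag{B.3}$$

Suppose first that $m<2d$, so that $N\asymp n$. If $|g|\ge4/d$, then every $|\bar\chi_j|\ge2$, and each summand in (B.3) has modulus at most $2$. Hence $|zg|\le6$. In either case, $|g|\le C/N$.

Suppose next that $m\ge2d$. We may assume $|g|\ge1/N$. Dividing (B.3) by $dg$ and taking imaginary parts gives
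$$\frac{\operatorname{Im}g}{|g|^2}\Big(1-\frac1d\sum_j\Big|\frac{\bar\chi_j}{1+\bar\chi_j}\Big|^2\Big)=\eta+O_\epsilon(N/d)>0.$$
Some $j$ therefore satisfies $|\bar\chi_j|/(1+|\bar\chi_j|)\le\sqrt{d/m}\le2^{-1/2}$. This gives $|g|\le C/\sqrt{dm}\le C/N$.

*Step 3: adding $D$.* Apply (B.2) with $v_2=u$ and with $v_1$ ranging over an eigenbasis of $D$. Whp,
$$\|D\Gamma u\|\le|g|\,\|Du\|+\frac{C_\epsilon\|D\|_F}N\sqrt{\frac{\log p}n}=o(1).$$
Here we used (2.9), $\|Du\|^2\le\|D\|\,u'Du$ and $\|D\|_F^2\le\|D\|\operatorname{tr}D$.

Let $\tilde\Gamma$ be the resolvent after adding $D$. Since $\tilde\Gamma-\Gamma=-\tilde\Gamma D\Gamma$,
$$\eta|u'\tilde\Gamma u|\le\eta|u'\Gamma u|+\|D\Gamma u\|\le C\epsilon+o(1).$$
Any unit eigenvector $v$ with eigenvalue within $\eta$ of $x$ satisfies $(u'v)^2\le2\eta\operatorname{Im}(u'\tilde\Gamma u)$.

All eigenvalues are at most $2dm+CN$. A union bound over a grid of polynomial size therefore covers all those that are at least $n/3$. Finally, let $\epsilon\to0$ slowly. ∎

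### B.5. Proof of Lemma 2.4

For a column $u$ of $U$, (F3) gives $u'Du\le C(\operatorname{tr}\Theta+s\log p)=o(N)$. Also, $\operatorname{tr}D=s(n-1)$. By (F4), every $f$-sparse unit vector $x$ satisfies
$$x'Dx\le C(\operatorname{tr}\Theta+\gamma n+s\log p)\le C\gamma N+o(N). \tag{B.4}$$
Taking $f=1$ completes the proof of (2.9). By (F3), any $K-1$ columns have Gram matrix $n(I+o(1))$, so $\lambda_{K-1}(G)\ge n/3$. This proves (i).

For (ii), condition on $\mathcal F_1$. Put $m_0=m-s$ and $E_0=G-D-m_0P$. Then $\operatorname{tr}E_0=0$, and (F2) gives $\|E_0\|\le CN$ except with probability $e^{-n}$. We first show that whp
$$\lambda_1(G)-m_0\ge cN. \tag{B.5}$$

If $m_0\le n/2$, then $N\asymp n$, and (B.5) follows from $\lambda_1(G)\ge n-1$. Otherwise $N^2\asymp nm_0$, and independence gives
$$\mathbb E\|E_0\|_F^2=m_0(n-1)(n-2).$$
Since $\|E_0\|_F^2\le\|E_0\|\,\|E_0\|_*$, we obtain $\mathbb E\|E_0\|_*\ge cnN$. Replacing one column changes $\|E_0\|_*$ by at most $2n$. By McDiarmid's inequality, its deviation from its mean is $O(n\sqrt{m_0\log p})=o(nN)$ whp. Because the trace is zero,
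$$\lambda_1(E_0)\ge\|E_0\|_*/(2n)\ge cN.$$
As $D\succeq0$, this proves (B.5).

Write $\hat u=x+v$, where $x$ keeps the $\lfloor fn\rfloor$ entries of largest absolute value. By (F2), (B.4) and (B.5),
$$cN\le\hat u'(E_0+D)\hat u\le C\sqrt\gamma\,N+o(N)+CN\|v\|.$$
Choose $f$ to be a sufficiently small constant. Then $\|v\|\ge c$, whereas $\|v\|_\infty\le(fn)^{-1/2}$. Consequently,
$$\|\hat u\|_1\ge\|v\|^2/\|v\|_\infty\ge c\sqrt n.$$
This proves (ii). ∎
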